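# A Minimum-Cut Law for Barren Plateaus under Time-Translation Symmetry

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Sharing parameters across time has been proposed as a remedy for barren plateaus in quantum recurrent neural networks (QRNNs). The existing argument applies at fixed width and leaves the scaling exponent undetermined. We prove that sharing gives an inverse-polynomial gradient variance for any number of qubits and every input sequence, provided that the measured qubit carries a trainable rotation and a bounded number of couplings, all trainable. For networks on graphs of polynomial growth with random inputs, we find the exact exponent. After $T$ steps the output variance is $T^{-\chi/2+o(1)}$ and the largest gradient variance is $T^{1-\chi/2+o(1)}$, uniformly in the width. Here $\chi=\min(\kappa,\lambda+4)$, where $\kappa$ is the smallest trainable cut around the measured qubit and $\lambda$ is the smallest trainable cut anywhere. If no trainable cut exists, both variances decay faster than every power. Finally, we show that the variance is carried by a fraction $T^{-\lambda/2+o(1)}$ of initializations. All others have superpolynomially small gradients.

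## Introduction

Deep circuits with independent random parameters usually have barren plateaus (BPs): their gradient variance is exponentially small in the number of qubits, even for local observables [1,2]. A QRNN that reads a long sequence is a deep circuit, but it reuses one block of parameters [3]. Xing et al. [4] proposed that this time-translation symmetry removes the plateau. They solved three examples, with gradient variances of order $T^2$ or $\sqrt T$, and argued for a polynomial lower bound in general.

Their argument omits cross terms, and the degree of its polynomial grows with the number of parameters in the block. It therefore leaves three questions open. Does the symmetry help when the number of qubits grows? What determines the exponent? Does a typical initialization benefit?

Other work on correlated parameters does not answer these questions. Volkoff and Coles treat particular separable and QAOA-type circuits [5]. Further guarantees restrict the initialization to a small patch or a localized phase [6–9]. For a hardware-efficient ansatz, Holmes et al. found numerically that correlating only the layers leaves the decay in width exponential [10].

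We answer all three questions for a broad class of local QRNNs with uniformly random angles. The mechanism is that a shared coupling which happens to be weak stays weak at every step. Nahum, Ruhman and Huse studied such weak links in coarse-grained models of one-dimensional operator spreading [11]. For a single random walker, Fontes and Mathieu [12] and Berger et al. [13] proved that weak conductances cause anomalous decay by trapping. Our lower bounds for random inputs adapt these ideas. The main work is a matching upper bound for an interacting particle system, uniform in its size.

## Results

### A. Architecture of QRNNs

A QRNN applies the same block at each of $T$ steps to a persistent *Storer* and a freshly prepared *Loader* [3,4]. Loader qubits holding classical data may control gates, so we allow data-dependent gates on the Storer. Each trainable angle appears in one Pauli rotation $e^{-i\theta\sigma/2}$ of the block. The angles are independent and uniform on $[0,2\pi)$. The output is
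$$C=\operatorname{Tr}[Z_o\,\rho_T],$$
where $\rho_T$ is the final Storer state and $o$ is a Storer qubit. We read out the Storer because a freshly loaded qubit can have a large variance from the last step alone.

For the exact exponents we use a *graph QRNN*. Let $G$ be a connected graph with root $o$. Its *couplings* are edges, which may be parallel, and *legs*, which have only one endpoint. We assume the following.

- $G$ is infinite or has a leg.
- The couplings are split into $q$ colours, and couplings of one colour share no vertex.
- Every ball $B(v,r)$ with $r\ge1$ has at most $Ar^d$ vertices.

The Storer is a finite set of vertices containing $o$, together with the couplings inside it. Coupling $e$ applies $e^{-i\theta_eZ\otimes Z/2}$. For a leg, the second qubit is a Loader qubit, prepared in a data-dependent state $u|0\rangle$ and then discarded. A coupling is either *trainable* or *fixed*. A fixed coupling has $\theta_e=\pi/2$ and is locally equivalent to CZ.

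The block has $q$ layers. Layer $j$ applies the couplings of colour $j$. It then applies to each Storer qubit a trainable rotation $R_zR_yR_z$, followed by a data gate $u$. An initial token $x_0$ prepares each Storer qubit in a state $u|0\rangle$. By *random inputs* we mean that all the gates $u$ are drawn independently from single-qubit unitary 2-designs.

### B. Absence of BPs at any width

The first result needs neither the graph model nor random inputs.

*Theorem 1.* Suppose that $o$ starts in a pure state. Suppose that the gates of the block acting on $o$ are $r$ trainable multi-qubit Pauli rotations, a trainable rotation $R_zR_yR_z$, and any other single-qubit unitaries, which may depend on the input. The operations not acting on $o$ may be arbitrary channels. Then, for every $T\ge1$, every input sequence and all values of the other angles,
$$\sum_{\nu=1}^{r+3}\operatorname{Var}[\partial_\nu C]\ \ge\ \operatorname{Var}[C]\ \ge\ (2T+1)^{-(r+3)}, \tag{1}$$
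where the variances are over these $r+3$ angles.

The number of qubits $n$ does not appear in Eq. (1). For example, consider a time-periodic brickwork circuit of general two-qubit gates, each parameterized by local rotations and three couplings. Its gradient variance is inverse-polynomial in $n$ at every polynomial depth, although it has order $n$ independent angles.

### C. The minimum-cut law

For a finite nonempty vertex set $S$ of $G$, let $\partial S$ consist of the edges leaving $S$ and the legs attached to $S$. Put $\operatorname{cut}(S)=|\partial S|$ if all these couplings are trainable, and $\operatorname{cut}(S)=\infty$ otherwise. Define
$$\kappa=\min_{S\ni o}\operatorname{cut}(S),\qquad \lambda=\min_S\operatorname{cut}(S),\qquad \chi=\min(\kappa,\lambda+4). \tag{2}$$
Thus $1\le\lambda\le\chi\le\kappa$. Below, $G$ and $o$ are fixed, $T\to\infty$, and $c_0$ is a constant depending only on $d$.

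*Theorem 2.* Consider a graph QRNN with random inputs, and take variances over the angles and the inputs. The following statements hold uniformly over all Storers containing $B(o,(\log T)^{3c_0})$. If $\chi<\infty$, then
$$\operatorname{Var}[C]=T^{-\chi/2+o(1)},\qquad \max_\nu\operatorname{Var}[\partial_\nu C]=T^{1-\chi/2+o(1)}. \tag{3}$$
If $\chi=\infty$, or if the angles are not shared across steps, both quantities decay faster than every power of $T$.

In this model, averaging $C$ over $x_0$ alone gives zero. The variance in Eq. (3) is therefore a measure of memory across the whole sequence. The table lists examples with all couplings trainable, omitting factors $T^{o(1)}$.

| Graph | $\kappa$ | $\lambda$ | Output variance | Gradient variance |
|---|---|---|---|---|
| One qubit with one leg | 1 | 1 | $T^{-1/2}$ | $T^{1/2}$ |
| Infinite chain | 2 | 2 | $T^{-1}$ | $1$ |
| $\mathbb Z^d$ | $2d$ | $2d$ | $T^{-d}$ | $T^{1-d}$ |
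| $\mathbb Z^3$ with a pendant qubit other than $o$ | 6 | 1 | $T^{-5/2}$ | $T^{-3/2}$ |

The first row has the $\sqrt T$ scaling of the QRNN solved in Ref. [4]. The last row shows that the exponent is not determined by the neighbourhood of the readout. One pendant qubit, at any fixed distance, changes it.

### D. Typical initializations

*Theorem 3.* Consider a graph QRNN with random inputs. Let $k$ be an integer with $(\log T)^2\le k\le T^{1/c_0}$, and let the Storer contain $B(o,k^{c_0})$. For large $T$, with probability at least
$$1-(k^{c_0}/T)^{\lambda/2}-e^{-k}$$
over the initialization $\theta$, we have
$$\mathbb E_x\big[C^2+\|\nabla C\|^2\big]\le e^{-k/3} \tag{4}$$
throughout the cube of half-width $1/T$ around $\theta$. The middle term in the probability is absent if $\lambda=\infty$. Conversely, if $\lambda<\infty$, there is $c>0$ such that $\mathbb E_xC^2\ge cT^{-2}$ with probability at least $cT^{-\lambda/2}$.

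For any labels and any loss that is 1-Lipschitz in $C$, Eq. (4) bounds the population gradient by $e^{-k/6}$. Taking $k\approx T^\varepsilon$ with small $\varepsilon>0$, gradient flow from a typical initialization needs stretched-exponential time to leave the cube. This happens even when the gradient variance grows with $T$.

## Discussion

Equation (3) has a simple interpretation. A coupling with $\sin^2\theta_e\approx1/T$ has little effect over the whole sequence, and such a value has probability of order $T^{-1/2}$. Isolating the readout therefore costs $T^{-\kappa/2}$. Alternatively, the first token can be kept in an isolated set elsewhere, at cost $T^{-\lambda/2}$. It must then tunnel to the readout at the end, which costs a further $T^{-2}$. The peak in each weak angle has width $T^{-1/2}$, which gives the extra factor $T$ in the gradient variance.

The proposal of Ref. [4] thus extends to arbitrarily wide networks, with two qualifications. In graph QRNNs with random inputs, sharing gives polynomial scaling exactly when a trainable cut exists. Even then, it helps only an inverse-polynomial fraction of initializations.

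Theorems 2 and 3 use data gates that randomize every Storer qubit after every layer. We do not claim their upper bounds for structured inputs, where Theorem 1 still applies. Nor do we claim that training succeeds from the rare initializations with large gradients.

## Methods

*Fourier approach.* We prove Theorem 1 using the degree argument of Gerstenhaber and Rothaus [14] and Nikolskii's inequality for trigonometric polynomials.

Set the $r$ coupling angles to zero. Then $o$ evolves by
$$w(g)=a_Tg\,a_{T-1}g\cdots g\,a_0,$$
where $g\in SU(2)$ is the trainable rotation and the $a_t\in SU(2)$ do not depend on $g$. Since $SU(2)$ is connected, $w$ is homotopic to $g\mapsto g^T$. This map of the 3-sphere has degree $T\ne0$, so $w$ is onto. Hence $C$ takes both values $\pm1$, and $\sup|C-\mathbb EC|\ge1$.

The function $C$ has degree at most $T$ in each angle. By Cauchy–Schwarz, its Fourier coefficients satisfy
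$$1\le\Big(\sum_{j\ne0}|\hat C_j|\Big)^2\le(2T+1)^{r+3}\operatorname{Var}[C].$$
Finally, $\sum_\nu\operatorname{Var}[\partial_\nu C]=\sum_j\|j\|^2|\hat C_j|^2\ge\operatorname{Var}[C]$. $\square$

*Particle representation.* For graph QRNNs we use the standard reduction of second moments to a Markov chain on Pauli supports [15]. As in Ref. [4], give each use of a leg its own Loader qubit and postpone all partial traces. Evolve $Z_o$ backwards and expand it as $\sum_Pc_PP$.

A data gate acts on $(X,Y,Z)$ by a rotation $O$ with $\mathbb EO=0$ and $\mathbb EO_{ab}O_{a'b'}=\delta_{aa'}\delta_{bb'}/3$. After each round of data gates, the $c_P$ are therefore orthogonal, and $\mathbb E|c_P|^2$ depends only on the support of $P$. Single-qubit rotations preserve this property and the total weight of each support.

A coupling fixes $P$ if $P$ commutes with $Z\otimes Z$. Otherwise it transfers a fraction $p_e=\sin^2\theta_e$ of the weight to $P\cdot(Z\otimes Z)$. We call $p_e$ the *strength* of $e$.

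The Storer part $\eta$ of the support thus evolves as a system of particles, starting from $\{o\}$. In each step the colours are visited in reverse order, and each coupling *rings* independently with probability $p_e$. A ring has the following effect.

- On an edge with one occupied endpoint, the other endpoint becomes occupied with probability $2/3$.
- On an edge with both endpoints occupied, one of them, chosen uniformly, is vacated with probability $4/9$.
- On a leg at an occupied vertex, the process is killed with probability $4/9$.

The first two rules define a biased annihilating branching process [16]. To obtain the third, note that only strings of $I$ and $Z$ have nonzero expectation in $|0\cdots0\rangle$. Each qubit in the final support therefore contributes a factor $1/3$. A Loader qubit becomes occupied with probability $2/3$ and then stays occupied, so its factor amounts to killing with probability $(2/3)^2$.

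The set $\eta$ never becomes empty, so $\mathbb E_{x_0}C=0$. Moreover,
$$F(\theta):=\mathbb E_xC^2=\mathbf E\big[3^{-|\eta_T|};\ \text{not killed}\big],\qquad \operatorname{Var}[C]=\mathbb E_\theta F. \tag{5}$$
Here $\mathbf P$ and $\mathbf E$ refer to the particle system at fixed $\theta$. Without sharing, $\operatorname{Var}[C]$ is given by the same particle expectation with $p_e=1/2$ on trainable couplings.

*Trapping approach.* Equation (5) is dominated by histories in which the number of particles stays small. In the Supplementary Information we show that this requires a weak cut near $o$ (Section B). We then bound the probability of becoming trapped behind it (Section C), and average over the angles (Section D).

---

# Supplementary Information

## Section A. Preliminaries

### 1. Scales and weak couplings

Throughout, $T$ is large. The constant $c>0$, which may change from line to line, and the constants in $\lesssim$ depend only on $G$ and $o$. Qubits outside $B(o,qT)$ do not affect $C$, so we discard them. The Storer then has $N\le A(qT)^d$ qubits.

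For $k$ as in Theorem 3, set
$$\ell=k^2,\qquad L=\ell^{d+10},\qquad D=6\ell k,\qquad \delta_0=L/T,\qquad \delta_1=(20qAD^d)^{-2},$$
$$R=\lceil(L/\delta_1+1)(D+2q)\rceil,\qquad B=B(o,2R),\qquad b=qA(2R)^d.$$
The ball $B$ contains at most $b$ couplings. Choose $c_0=c_0(d)$ so that $2R$, $2b^2L$ and $2/\delta_1$ are at most $k^{c_0}$ for large $T$. In particular, the Storer contains $B$.

For $0<\delta\le1$, a coupling is *$\delta$-weak* if $p_e<\delta$, and *$\delta$-strong* otherwise. Fixed couplings have $p_e=1$ and are never weak. A trainable coupling satisfies
$$\mathbb P(p_e\le\delta)=\tfrac2\pi\arcsin\sqrt\delta\le\sqrt\delta. \tag{A1}$$

Let $\Lambda$ be a subset of the Storer, with the couplings inside it. The *$\delta$-cluster* of $v$ in $\Lambda$ is its component under the $\delta$-strong edges. We call $v$ *$\delta$-free in $\Lambda$* if this cluster has at least $2\ell$ vertices or carries a $\delta$-strong leg. The definition immediately gives the following fact.

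**(★)** If $B(v,2\ell)\subset\Lambda$ and $v$ is not $\delta$-free in $\Lambda$, then its cluster $S$ has $1\le\operatorname{cut}(S)<\infty$. All couplings of $\partial S$ are $\delta$-weak and lie in $B(v,2\ell)$.

For the particle system on $\Lambda$, let $\tau_\Lambda$ be the first step during which it is killed or has at least $\ell$ particles after some layer. We write $\tau$ when $\Lambda$ is the whole Storer.

### 2. Transition operators

We work in $L^2(\pi)$, where $\pi(\eta)=3^{|\eta|}$ for $\eta\subset\Lambda$. Let $1_v$ be the indicator that $v$ is occupied. The transition operator $K_e$ of a coupling is self-adjoint. For an edge this follows from $3\cdot\frac23=9\cdot\frac29$, and for a leg $K_e$ is diagonal.

For an edge, let $E_e$ be the orthogonal projection that averages over the endpoint states $10,01,11$ with weights $3:3:9$ and leaves $00$ alone. For a leg at $v$, let $E_e=1-1_v$. Then $K_e$ is the identity on the range of $E_e$. On the orthogonal complement, its eigenvalues are
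$$1-\tfrac23p_e,\quad 1-\tfrac{10}9p_e\quad\text{(edge)},\qquad\qquad 1-\tfrac49p_e\quad\text{(leg)}. \tag{A2}$$
Each is at least $-1/9$ and has modulus at most $1-4p_e/9$.

**Lemma 1.** $F(\theta)\le\mathbf P(\tau>T)+2\cdot3^{-k}$.

*Proof.* Each layer is substochastic and reversible for $\pi$. Hence any sequence of layers leads from $\eta$ to $\zeta$ with probability at most $\pi(\zeta)/\pi(\eta)$. Apply this at the first layer after which $|\eta|\ge\ell$. Final states with fewer than $k$ particles then contribute at most $(N+1)^k3^{-\ell}\le3^{-k}$ to Eq. (5). The other final states contribute at most $3^{-k}$. $\square$

## Section B. Escape through Strong Couplings

**Lemma 2.** Let $v$ be $\delta$-free in $\Lambda$, and let $f$ vanish whenever $|\eta|\ge\ell$. Let $\omega$ be the maximum of $\|(1-E_e)f\|$ over the $\delta$-strong couplings of $\Lambda$ in $B(v,2\ell)$. Then $\|1_vf\|^2\lesssim\ell^7\omega^2$.

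*Proof.* Exchanging the endpoints of an edge $e$ is an isometry of $L^2(\pi)$ that fixes $E_ef$. For the edges considered, it therefore changes $f$ by at most $2\omega$. A product of $j$ such exchanges changes $f$ by at most $2j\omega$.

If the cluster has fewer than $2\ell$ vertices, it has a strong leg at some vertex $u$, and $\|1_uf\|\le\omega$. Moving $v$ to $u$ by exchanges gives $\|1_vf\|\le(4\ell+1)\omega$.

Otherwise, take a tree of strong edges containing $v$, with $h=2\ell$ vertices. Every permutation of its vertices is a product of at most $h^2/2$ exchanges: place the correct label on a leaf, remove the leaf, and repeat. The average $\bar f$ of $f$ over these permutations thus satisfies
$$\|f-\bar f\|\le h^2\omega,\qquad \|(1-E_e)\bar f\|\le(h^2+1)\omega$$
for any tree edge $e$.

Fix the configuration outside the tree. Then $\bar f$ is a function $\phi_j$ of the number $j$ of particles in the tree, and $\phi_\ell=0$. Put $w_j=\binom hj3^j$. Apart from the weight of the outside configuration, the contribution to $\|(1-E_e)\bar f\|^2$ is
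$$\frac{6\cdot9}{15}\sum_{j=1}^{h-1}\binom{h-2}{j-1}3^{j-1}(\phi_{j+1}-\phi_j)^2\ \ge\ \frac1h\sum_{j=1}^{\ell-1}w_j(\phi_{j+1}-\phi_j)^2.$$
The weights $w_j$ increase for $j\le\ell$. By telescoping and Cauchy–Schwarz, for $1\le j<\ell$,
$$w_j\phi_j^2\le\ell\sum_{i=j}^{\ell-1}w_i(\phi_{i+1}-\phi_i)^2.$$
Summing over $j$ and the outside configuration gives $\|1_v\bar f\|^2\le\ell^2h(h^2+1)^2\omega^2$. The claim follows from $\|1_vf\|\le\|1_v\bar f\|+h^2\omega$. $\square$

**Lemma 3.** Start the system on $\Lambda$ from any nonempty configuration with fewer than $\ell$ particles. Let $Y_t$ count the steps among the first $t$ that begin with a particle on a $\delta$-free vertex. Then, for every $t$,
$$\mathbf P(\tau_\Lambda>t,\ Y_t\ge L/\delta)\le e^{-\ell}.$$

*Proof.* Let $K_1,\dots,K_q$ be the layer operators in the order applied. Put $M_j=\sum_ep_e(1-E_e)$, summed over layer $j$. The operators $K_e,E_e$ of one layer commute. They also preserve the set of couplings in that layer having an occupied endpoint.

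Restrict to the subspace where this set has size at most $\ell$, which contains all functions supported on $|\eta|<\ell$. A joint eigenvector there has $E_e=0$ for at most $\ell$ couplings. By Eq. (A2), on this subspace
$$M_j\le\ell,\qquad M_j\le\tfrac94\ell\,(1-K_j^2). \tag{B1}$$
The spectrum of $K_j$ lies in $[-1/9,1]$, so also $(1-K_j)^2\le\frac54(1-K_j^2)$.

Let $Q$ project onto $|\eta|<\ell$, and let $\mathcal K=QK_q\cdots QK_1$. For $f=Qf$, put
$$f_0=f,\qquad f_j=QK_jf_{j-1},\qquad \Delta=\|f\|^2-\|\mathcal Kf\|^2.$$
Then $\sum_j\langle f_{j-1},(1-K_j^2)f_{j-1}\rangle\le\Delta$. Since $f_j-f_{j-1}=Q(K_j-1)f_{j-1}$, it follows that $\|f-f_j\|^2\lesssim\Delta$ for all $j$. Equation (B1) now gives
$$\langle f,M_jf\rangle\le2\langle f_{j-1},M_jf_{j-1}\rangle+2\ell\|f-f_{j-1}\|^2\lesssim\ell\Delta.$$

Let $I$ indicate that some free vertex is occupied. Each coupling lies in $B(v,2\ell)$ for at most $A(2\ell)^d$ vertices $v$. Summing Lemma 2 over the free vertices gives
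$$\|If\|^2\lesssim\ell^{7+d}\delta^{-1}\sum_j\langle f,M_jf\rangle\lesssim\ell^{8+d}\delta^{-1}\Delta.$$
Thus $\Delta\ge\gamma\|If\|^2$ with $\gamma=c\delta\ell^{-8-d}$. Since $1-\gamma\le e^{-\gamma}$, the operator $\mathcal Ke^{\gamma I/2}$ is a contraction on the range of $Q$.

Densities with respect to $\pi$ evolve by $\mathcal K$ until time $\tau_\Lambda$, and the initial density has norm at most 1. By Cauchy–Schwarz,
$$\mathbf E\big[e^{\gamma Y_t/2};\ \tau_\Lambda>t\big]\le\pi(|\eta|<\ell)^{1/2}\le(3N+1)^{\ell/2}.$$
Markov's inequality bounds the required probability by $(3N+1)^{\ell/2}e^{-c\ell^2/2}\le e^{-\ell}$. $\square$

Call the strengths *regular* if every ball of radius $D$ centred in the Storer contains fewer than $k$ $\delta_1$-weak couplings of the Storer.

**Lemma 4.** Suppose that the strengths are regular. Then
$$F(\theta)\le e^{-k}+\mathbf P(\tau_B>T).$$
If, in addition, fewer than $\lambda$ couplings of $B$ are $\delta_0$-weak, then $F(\theta)\le e^{-k}$.

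*Proof.* Let $\mathcal X$ be the event that $\tau>T$ and some step $t\le T$ begins with a particle outside $B(o,R)$. We first show that $\mathbf P(\mathcal X)\le e^{-\ell}$.

Take the first such $t$ and trace the particle's ancestry. This gives vertices $o=v_1,\dots,v_t$ in $B(o,R+q)$, with consecutive distances at most $q$, such that $v_s$ is occupied at the start of step $s$.

Consider a run of consecutive $v_s$ that are not $\delta_1$-free in the Storer, starting at $v$. Suppose it reaches distance $D$ from $v$. Then for each $i=0,\dots,k-1$ it contains a vertex whose distance from $v$ lies in $[6\ell i,6\ell i+q)$. The balls of radius $2\ell$ around these vertices are disjoint and lie in $B(v,D)$. By (★), each contains a $\delta_1$-weak coupling. This contradicts regularity, so each run moves a distance less than $D$.

If fewer than $L/\delta_1$ of the $v_s$ were free, the total displacement would be at most $(L/\delta_1+1)(D+2q)\le R$. Hence $\mathcal X$ implies $Y_T\ge L/\delta_1$, and Lemma 3 gives $\mathbf P(\mathcal X)\le e^{-\ell}$.

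Run the systems on the Storer and on $B$ with the same randomness. On $\{\tau>T\}\setminus\mathcal X$ they agree for $T$ steps. Lemma 1 gives the first claim.

Under the additional hypothesis, (★) shows that every vertex of $B(o,R)$ is $\delta_0$-free in the Storer. On $\{\tau>T\}\setminus\mathcal X$, all $T=L/\delta_0$ steps then begin with a particle on such a vertex. Lemma 3 gives $\mathbf P(\tau>T)\le2e^{-\ell}$, and Lemma 1 gives the second claim. $\square$

## Section C. Tunnelling through Weak Couplings

The next lemma is the source of the term $+4$ in Eq. (2). A single ring can place a particle behind a weak cut, but cannot affect the particles in front of it.

**Lemma 5.** Suppose that all strengths are positive, that $o$ is $\delta$-free in $B$, and that at most $J$ couplings of $B$ are $\delta$-weak. Then, starting from $\{o\}$,
$$\mathbf E\,\tau_B^2\le24\,(26b^2L^2)^J\,L^2/\delta^2.$$

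*Proof.* Put $s_0=\delta$, and let $\Lambda_i$ be the $s_i$-cluster of $o$ in $B$. While $\Lambda_i\ne B$, let $s_{i+1}$ be the largest strength of an edge from $\Lambda_i$ to $B\setminus\Lambda_i$. The $s_i$ strictly decrease, and for $i\ge1$ each is the strength of a $\delta$-weak edge. The construction therefore reaches $B$ within $J$ stages. Write $\tau_i=\tau_{\Lambda_i}$.

Every vertex of $\Lambda_i$ is $s_i$-free in $\Lambda_i$. By Lemma 3, from any nonempty start the system stops within $\lceil L/s_i\rceil$ steps with probability at least $1/2$. Comparison with a geometric variable gives
$$\mathbf E\tau_i^2\le24L^2/s_i^2\quad\text{from any nonempty start.} \tag{C1}$$

Now start the systems on $\Lambda_i$ and $\Lambda_{i+1}$ from $\{o\}$, using the same randomness on the couplings of $\Lambda_i$. Call a ring *crossing* if its edge joins $\Lambda_i$ to $\Lambda_{i+1}\setminus\Lambda_i$. The first crossing ring finds its outer endpoint empty, so it changes nothing in $\Lambda_i$. Until the second crossing ring, the two configurations agree on $\Lambda_i$, unless the larger system has been killed.

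Let $\sigma$ be the step of the second crossing ring. If $\sigma>\tau_i$, then $\tau_{i+1}\le\tau_i$. There are at most $b$ crossing edges, each of strength at most $s_{i+1}$, and their rings are independent of $\tau_i$. Thus
$$\mathbf P(\sigma\le\tau_i)\le\tfrac12(bs_{i+1})^2\,\mathbf E\tau_i^2.$$

The event $\sigma\le\tau_i$ is determined by the end of step $\sigma$. On this event, $\tau_{i+1}$ is at most $\tau_i$ plus the time remaining after $\sigma$, whose conditional second moment is bounded by Eq. (C1). Therefore
$$\mathbf E\tau_{i+1}^2\le2\,\mathbf E\tau_i^2+2\cdot\frac{24L^2}{s_{i+1}^2}\,\mathbf P(\sigma\le\tau_i)\le26b^2L^2\,\mathbf E\tau_i^2.$$
The strength $s_{i+1}$ has cancelled. Iterating from Eq. (C1) with $i=0$ proves the lemma. $\square$

## Section D. Proofs of Theorems 2 and 3

In the first three subsections, $k=\lceil(\log T)^2\rceil$. Then $b$ and $L$ are $T^{o(1)}$. Write $V=\operatorname{Var}[C]$ and $\Gamma_\nu=\operatorname{Var}[\partial_\nu C]$. Each derivative has mean zero by periodicity.

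### 1. Upper bound on the output variance

By Eq. (A1) and a union bound, regularity fails, even with $2\delta_1$ in place of $\delta_1$, with probability at most
$$N\big(qAD^d\sqrt{2\delta_1}\big)^k\le N10^{-k}\le e^{-k}. \tag{D1}$$
This estimate holds for every $k$ allowed in Theorem 3.

If $\chi=\infty$, then $\lambda=\infty$, and Lemma 4 gives $V\le2e^{-k}$. Without sharing, all strengths are at least $1/2$, and Lemma 4 gives $V\le e^{-k}$. In both cases $\Gamma_\nu\le T^2V$ by Parseval's identity. This proves the last assertion of Theorem 2.

Now let $\chi<\infty$. List the strengths in $B$ as $p_{(1)}\le p_{(2)}\le\cdots$, padding the list with ones. Since $\kappa\ge\chi$, (★) shows that $o$ is $p_{(\chi)}$-free in $B$.

Fix $\varepsilon>0$ and put $J=\lceil2\chi/\varepsilon\rceil$. The probability that more than $J$ couplings of $B$ are $T^{-\varepsilon}$-weak is at most $(bT^{-\varepsilon/2})^J\le T^{-\chi+o(1)}$. Exclude this event and the event in Eq. (D1). Lemma 5 with $\delta=p_{(\chi)}T^{-\varepsilon}$ and Markov's inequality give
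$$\mathbf P(\tau_B>T)\le T^{2\varepsilon+o(1)}\,(Tp_{(\chi)})^{-2}.$$
Combining this with both parts of Lemma 4, and using $\delta_0\ge1/T$, we obtain
$$F(\theta)\le e^{-k}+T^{2\varepsilon+o(1)}\,\mathbf 1\{p_{(\lambda)}<\delta_0\}\,\min\{1,(\delta_0/p_{(\chi)})^2\}. \tag{D2}$$

For $s\ge\delta_0$, a union bound over the couplings involved gives
$$\mathbb P(p_{(\lambda)}<\delta_0,\ p_{(\chi)}\le s)\le b^\chi\,\delta_0^{\lambda/2}\,s^{(\chi-\lambda)/2}.$$
For $s\ge1$, the first condition alone gives this bound. Splitting $p_{(\chi)}/\delta_0$ into dyadic ranges, the product of the last two factors in Eq. (D2) has mean at most
$$b^\chi\delta_0^{\chi/2}\sum_{i=0}^{\lceil\log_2T\rceil}4^{1-i}\,2^{i(\chi-\lambda)/2}\le T^{-\chi/2+o(1)},$$
because $\chi-\lambda\le4$. Since $\varepsilon$ is arbitrary, $V\le T^{-\chi/2+o(1)}$.

### 2. Lower bound on the output variance

Fix a finite set $S$ with $\operatorname{cut}(S)<\infty$. Let $\mathcal E$ be the event that $p_e\in[1/(2T),1/T]$ for all $e\in\partial S$. If $o\notin S$, choose a shortest path from $o$ to $S$, and also require $p_e\ge1/2$ on all its edges except the last. For large $T$ these couplings lie in the Storer, and Eq. (A1) gives
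$$\mathbb P(\mathcal E)\ge cT^{-\operatorname{cut}(S)/2}.$$

Suppose $o\in S$. On $\mathcal E$, no coupling of $\partial S$ rings during $T$ steps with probability at least $c$. The system then survives inside $S$, so $F\ge c$.

Suppose $o\notin S$. A lone particle can cross an edge $e$ in two steps, by a birth followed by the removal of its parent. Every other update at an occupied vertex has no effect with probability at least $1/3$, and there are boundedly many such updates. The crossing thus has probability at least $cp_e^2$. On $\mathcal E$, the particle moves along the path into $S$, leaving nothing behind, with probability at least $cT^{-2}$. The preceding argument then gives $F\ge cT^{-2}$.

Choosing $S$ to attain $\lambda$ proves the converse in Theorem 3. Choosing $S$ to attain the smaller of the two terms defining $\chi$ gives
$$V\ge\mathbb E_\theta[F\,\mathbf 1_{\mathcal E}]\ge cT^{-\chi/2}. \tag{D3}$$

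### 3. Gradient variance

For the upper bound, continue one angle analytically to $\theta_\nu+is$, with $s$ real. Let $\sigma$ be its Pauli generator. Split a Hermitian operator $X=X_++X_-$ into parts that commute and anticommute with $\sigma$. The imaginary part of the rotation sends $X$ to
$$X_++\cosh(s)X_--\sinh(s)\,\sigma X_-.$$
These three terms are orthogonal in the normalized Hilbert–Schmidt inner product. The squared norm therefore grows by a factor of at most $\cosh2s$.

It follows that the gates between two rounds of data gates map each Pauli string to an operator of squared norm at most $\cosh2s$ if they include this rotation, and exactly 1 otherwise. After each round the Pauli coefficients are orthogonal, even when complex. The expected squared norm of the evolved observable thus grows by at most $\cosh2s$ per step. Orthogonality after the final round gives
$$\mathbb E_x|C(\theta_\nu+is)|^2\le(\cosh2s)^T\le e^{2s^2T}.$$

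Write $C=\sum_{|j|\le T}\hat C_je^{ij\theta_\nu}$. Parseval's identity gives $\sum_j\mathbb E|\hat C_j|^2e^{-2js}\le e^{2s^2T}$. Take $j_0=\sqrt T\log T$ and $s=\pm j_0/(2T)$. The frequencies $|j|>j_0$ then have total weight at most $2e^{-(\log T)^2/2}$. Hence, for every $\nu$,
$$\Gamma_\nu\le j_0^2V+2T^2e^{-(\log T)^2/2}\le T^{1-\chi/2+o(1)}.$$

For the lower bound, take $S$ as in Eq. (D3) and any $e\in\partial S$. A smooth $2\pi$-periodic function satisfies $\sup\varphi^2\le\langle\varphi^2\rangle+4\pi\langle|\varphi\varphi'|\rangle$, where the brackets denote the mean over a period. Apply this to $C$ as a function of $\theta_e$, and average over the other angles and the inputs. Equations (A1) and (D3) and Cauchy–Schwarz give
$$cT^{-\chi/2}\le\mathbb E\big[C^2\,\mathbf 1\{p_e\le1/T\}\big]\le T^{-1/2}\Big(V+4\pi\sqrt{V\Gamma_e}\Big).$$
Since $V=T^{-\chi/2+o(1)}$, we conclude that $\Gamma_e\ge T^{1-\chi/2-o(1)}$. This completes the proof of Theorem 2. $\square$

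### 4. Typical initializations

Let $k$ be as in Theorem 3. Suppose that $\theta$ is regular with threshold $2\delta_1$, and that fewer than $\lambda$ couplings of $B$ are $2\delta_0$-weak. The first condition fails with probability at most $e^{-k}$, by Eq. (D1). The second is automatic if $\lambda=\infty$, and otherwise fails with probability at most
$$\big(b\sqrt{2\delta_0}\big)^\lambda\le(k^{c_0}/T)^{\lambda/2}.$$

Moving each angle by at most $2/T$ changes each strength by at most $2/T\le\min(\delta_0,\delta_1)$. Lemma 4 therefore gives $F\le e^{-k}$ throughout the cube of half-width $2/T$ around $\theta$.

Since $|C|\le1$ and $C$ has degree at most $T$ in each angle, Bernstein's inequality gives $|\partial_\nu^2C|\le T^2$. Put $h=e^{-k/4}\le1/T$. At every $\theta'$ in the cube of half-width $1/T$,
$$|\partial_\nu C(\theta')|\le\frac{|C(\theta')|+|C(\theta'+h\mathbf e_\nu)|}{h}+\frac{hT^2}{2},$$
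where $\mathbf e_\nu$ is the $\nu$th coordinate vector. Hence $\mathbb E_x(\partial_\nu C)^2\lesssim T^4e^{-k/2}$. There are at most $4qN$ angles, and $k\ge(\log T)^2$, so summing over them gives Eq. (4). The converse was proved in Section D.2. This completes the proof of Theorem 3. $\square$
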